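# LOCAL MINIMA OF TAME DISCONTINUOUS FUNCTIONS: THE MOLLIFIERS THAT CREATE NO PHANTOM BASINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where several jumps of a function meet, its averaged functions can have a *phantom*: a basin whose depth stays bounded away from zero as the mollifier shrinks, but which corresponds to no basin of the function. We consider mollifiers obtained by dilating an arbitrary probability density on $\mathbb R^n$, $n\ge2$. We determine exactly which densities create no phantom for any bounded tame function, that is, any uniform limit of bounded functions definable in o-minimal structures. These densities form an explicit family of Poisson kernels. The even ones are the Gaussian and the multivariate Student densities, and none has bounded support. Every other density creates a phantom for some function that counts violated linear inequalities. In the plane, the stochastic method of Gupal and Norkin, started in a phantom, can converge with probability close to one to the worst feasible point.

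**Keywords:** discontinuous optimization, averaged functions, mollifiers, spurious local minima, maximum principle, Pearson distributions, o-minimal structures.

## 1. Introduction

Counts of violated constraints, failure probabilities and discontinuous penalties are all objectives with jumps. Ermoliev, Norkin and Wets [11] proposed to minimize such a function $f$ through its averaged functions
$$
f_\theta(x)=\int_{\mathbb R^n} f(x+\theta z)\,\psi(z)\,dz,\qquad \theta\downarrow0, \tag{1.1}
$$
where the kernel $\psi$ is a probability density. They proved that $f_\theta$ epi-converges to a strongly lower semicontinuous $f$ for every kernel with bounded support. For *global* minimization, the choice of kernel is therefore immaterial.

The procedures that can actually be run on $f_\theta$ are local, so one wants to know whether a local minimum of $f_\theta$ reflects a local minimum of $f$. For bounded, uniformly continuous $f$ the convergence is uniform, and any basin created by averaging has a depth that tends to zero. With jumps this is false. Let $\psi$ be the uniform density on $[-1,1]^2$, which is the Steklov kernel up to scale. Let $f$ be the indicator function of
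$$
\{|x_2|<|x_1|/2\}\cup\{|x_1|<|x_2|/2\}.
$$
If $\max_i|x_i|\le\theta/3$, the square $x+[-\theta,\theta]^2$ meets this set in four triangles with areas $(\theta\pm x_i)^2/2$. Hence
$$
f_\theta(x)=\frac12+\frac{|x|^2}{4\theta^2}. \tag{1.2}
$$
Every $f_\theta$ has a strict local minimum of value $1/2$, surrounded by a barrier of height at least $1/36$. Yet $f$ takes only the values $0$ and $1$. We call such a basin a phantom.

This paper determines which kernels create phantoms. The objectives are the bounded tame functions. They include all bounded semialgebraic functions, and all probability functions $\mathsf P[g(x,\zeta)\ge0]$ with $g$ semialgebraic and $\zeta$ an arbitrary random vector. No smoothness, symmetry, moment or support condition is placed on the kernel. For $n\ge2$, theorem 4.1 states that **$\psi$ creates no phantom for any such objective if and only if it is the density of**
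$$
m+\int_0^\infty e^{\sigma B_t-t}\,(b\,dt+S\,dW_t),
$$
where $B$ and $W$ are independent Brownian motions and $m,b,S,\sigma$ are constants. The even kernels of this form are the Gaussian and the multivariate Student densities. Every kernel with bounded support fails, and so does the product of one-dimensional Cauchy densities, although the multivariate Cauchy density succeeds.

For the good kernels we obtain a local counterpart of the consistency theorem of [11]. Along subsequences, basins of $f_\theta$ of nonvanishing depth capture a basin of $f$ with the same limiting minimum value. Points sampled around their minimizers have asymptotically that value. The theorem does not exclude minima of vanishing depth, which exist even for the Gaussian kernel (remark 3.5).

Convergence theorems for local methods based on (1.1) go back to Gupal and Norkin [13]; recent ones are in Andrieu, Chopin, Fincato and Gerber [1] and in [22]. They yield stationarity in the sense of mollifier subgradients, a condition that the origin in (1.2) satisfies. Norkin, Pichler and Kozyriev [20] use successive smoothing for global optimization. Schechtman [21] describes limits of gradients of definable families that converge continuously, which excludes jumps. Jo [15] studies branches of minimizers of the Gaussian averages that issue from a given nonsmooth minimum. Li [18] shows that stochastic subgradient methods can be attracted to nonminimizing points of Lipschitz semialgebraic functions. To our knowledge, the dependence of local consistency on the kernel has not been determined before.

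The closest results come from scale-space theory. There the Gaussian is characterized by conditions on the evolution of extrema or zero crossings in $\theta$ (Koenderink [17], Babaud et al. [2], Yuille and Poggio [24]). The Cauchy kernel is known to satisfy a weaker maximum principle (Felsberg and Sommer [12], Duits et al. [9]). We borrow from this literature the passage between extremum principles and differential equations. Those principles concern the joint variable $(x,\theta)$. At a fixed $\theta$, even the Gaussian creates new extrema when $n\ge2$; see Edelsbrunner, Fasy and Rote [10]. Our positive result depends on combining the maximum principle with tameness. The kernels themselves are known in probability, from the work of Dufresne [8] and of Baldi, Casadio Tarabusi, Figà-Talamanca and Yor [3].

Section 2 defines basins, phantoms and tame functions. Section 3 shows that Poisson kernels create no phantoms, and section 4 shows that all other kernels do. Section 5 draws the consequences for numerical procedures.

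## 2. Basins and phantoms

A *kernel* is any probability density $\psi$ on $\mathbb R^n$, and $\xi$ denotes a random vector with this density. Objectives $f$ are bounded and measurable, and $f_\theta(x)=\mathsf E f(x+\theta\xi)$. The opposite sign is used in [11]; the classes of kernels considered here are invariant under reflection.

Translations and dilations act continuously on $L^1$, so $f_\theta(x)$ is continuous in $(x,\theta)$ for $\theta>0$. Since averaging ignores null sets, we describe $f$ through its essential upper closure
$$
f^+(x):=\inf_{r>0}\ \operatorname*{ess\,sup}_{|y-x|<r}f(y),
$$
which is upper semicontinuous. From $\mathsf P(|\theta\xi|>r)\to0$ we get
$$
\limsup_{x'\to x,\ \theta\downarrow0}f_\theta(x')\le f^+(x), \tag{2.1}
$$
$$
\lim_{x'\to x,\ \theta\downarrow0}f_\theta(x')=f(x)=f^+(x)\quad\text{if $f$ is continuous at $x$.} \tag{2.2}
$$

**2.1. Definition.** *A basin of $f$ at level $a\in\mathbb R$ is a connected component $V$ of the open set $\{f^+<a\}$. Its floor is $\inf_Vf^+$, and its depth is $a-\inf_Vf^+$.*

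Basins may be unbounded. For a continuous function, such as $f_\theta$, they are the components of its strict sublevel sets.

**2.2. Definition.** *Let $\theta_k\to0$, and let $U_k$ be a basin of $f_{\theta_k}$ with level $a_k$ and floor $c_k$. The sequence $(U_k)$ is deep if $a_k\to a\in\mathbb R$ and $c_k\to c<a$. It captures an open set $V$ if every compact subset of $V$ lies in $U_k$ for all large $k$. A deep sequence is a phantom of $f$ if none of its subsequences captures a basin of $f$ with level $a$ and floor $c$.*

In (1.2), the discs of radius $\theta_k/3$ form a phantom.

"Definable" will mean definable in some o-minimal expansion of the real field. Semialgebraic sets and functions are definable, as are those built from them with $\exp$ and $\log$. We use the following facts from van den Dries [6].

* A definable set has finitely many connected components, each definable. A definable function on $\mathbb R^n$ is Borel and is continuous outside a null set. A bounded definable function of one variable has one-sided limits.
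* (Hardt triviality.) If $D\subset\mathbb R^n\times(0,\infty)$ is definable, then for small $\theta_0$ the set $D\cap\{\theta<\theta_0\}$ is homeomorphic to a product $D_0\times(0,\theta_0)$, by a map that preserves $\theta$.
* A definable family of sets has finite Vapnik–Chervonenkis dimension.

**2.3. Definition.** *A function $f:\mathbb R^n\to\mathbb R$ is tame if it is a uniform limit of bounded definable functions.*

The next lemma is an observation of Karpinski and Macintyre [16]. It shows that expectations of bounded definable integrands are tame, whatever the underlying distribution.

**2.4. Lemma.** *Let $g(w,z)$ be bounded and definable, let $\zeta$ be a random vector, and let $\varepsilon>0$. There are points $z_1,\dots,z_N$ such that*
$$
\sup_w\Big|\mathsf E g(w,\zeta)-\frac1N\sum_{i=1}^N g(w,z_i)\Big|\le\varepsilon .
$$

**Proof.** We may assume $0\le g\le1$. The sets $\{z: g(w,z)>t\}$ form a Borel-parametrized family of finite Vapnik–Chervonenkis dimension. By the uniform law of large numbers [7], some empirical measure differs from the law of $\zeta$ by at most $\varepsilon$ on all of them. Integrate over $t\in[0,1]$. □

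**2.5. Lemma.** *Let $f$ be tame and let $\psi$ be any kernel.*

(i) *$f$ is continuous outside a null set.*

(ii) *For every $\varepsilon>0$ there is a definable function $v$ with $|f_\theta(x)-v(x,\theta)|\le\varepsilon$ for all $x$ and all $\theta>0$.*

(iii) *For given $a$ and $\delta>0$, only finitely many basins of $f$ at level $a$ have depth greater than $\delta$.*

**Proof.** Property (i) passes to uniform limits. For (ii), approximate $f$ by a bounded definable $g$ and apply lemma 2.4 to $g(x+\theta z)$.

For (iii), take a definable $g$ with $|f-g|\le\delta/2$. The function $g^+$ is definable, being the upper limit of $g$ along its points of continuity. We have
$$
\{f^+<a-\delta\}\subset\{g^+<a-\delta/2\}\subset\{f^+<a\}.
$$
Each basin in question therefore contains one of the finitely many components of the middle set. □

## 3. Poisson kernels

Let $B$ and $W$ be independent standard Brownian motions in $\mathbb R$ and $\mathbb R^n$. Given $\sigma\ge0$, a vector $b$ and an $n\times n$ matrix $S$, put
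$$
\Theta_t=e^{\sigma B_t-t},\qquad J_t=\int_0^t\Theta_s\,(b\,ds+S\,dW_s). \tag{3.1}
$$
Almost surely $t^{-1}\log\Theta_t\to-1$. Hence $\Theta_t\to0$, $\sup_t\Theta_t<\infty$, and $J_t$ has a limit $J_\infty$.

**3.1. Definition.** *A kernel is a Poisson kernel if it is the density of $m+J_\infty$ for some $m,b\in\mathbb R^n$, some matrix $S$ and some $\sigma\ge0$.*

The name refers to the fact that $J_\infty$ is the point at which the diffusion $(J_t,\Theta_t)$ reaches the boundary of the upper half-space. The choice $\sigma=0$ gives the Gaussian densities. For $\sigma>0$, $b=0$ and $S$ invertible one obtains the Student densities; see [8] and corollary 4.7.

**3.2. Lemma.** *Let $\psi$ be a Poisson kernel, realize $\xi$ as $m+J_\infty$, and put $Y_t=J_t+(1-\Theta_t)m$. Write $u(x,\theta)=f_\theta(x)$. The process*
$$
Z_t=(x+\theta Y_t,\ \theta\Theta_t)
$$
*is continuous, starts at $(x,\theta)$ and converges to $(x+\theta\xi,0)$. Moreover, $u(Z_t)$ is a bounded continuous martingale.*

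**Proof.** Splitting the integral at time $t$ gives $\xi=Y_t+\Theta_t\xi'$, where $\xi'$ has density $\psi$ and is independent of the past $\mathcal F_t$. Thus $u(Z_t)=\mathsf E[f(x+\theta\xi)\mid\mathcal F_t]$. The other assertions follow from (3.1) and the continuity of $u$. □

**3.3. Theorem.** *Let $\psi$ be a Poisson kernel and let $f$ be tame. Let $(U_k)$ be a deep sequence with limiting level $a$ and limiting floor $c$, and choose $x_k\in U_k$ with $f_{\theta_k}(x_k)\to c$. Then*
$$
\mathsf E\,|f(x_k+\theta_k\xi)-c|\to0. \tag{3.2}
$$
*A subsequence of $(U_k)$ captures a basin $V$ of $f$ with level $a$ and floor $c$. Along it there are points of continuity $y_k\in V$ with $|y_k-x_k|=O(\theta_k)$ and $f(y_k)\to c$. In particular, $f$ has no phantom.*

The idea is that tameness arranges the basins of the functions $f_\theta$ into tubes in the half-space. The martingale of lemma 3.2, started near the floor of a tube, is unlikely to climb its wall.

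**Proof.** We may assume $0\le f\le1$. Write $u(x,\theta)=f_\theta(x)$.

*Step 1: the captured basins.* Choose a base point in each of the countably many basins of $f$ at level $a$. After passing to a diagonal subsequence, each base point either belongs to $U_k$ for all large $k$ or lies outside $U_k$ for all large $k$.

Any compact subset of a basin $V$ lies in a compact connected set $K\subset V$ that contains the base point. Since $\max_Kf^+<a$, (2.1) gives $f_{\theta_k}<a_k$ on $K$ for large $k$. Then $K$ is either contained in $U_k$ or disjoint from it. Consequently, *if one point of $V$ belongs to infinitely many $U_k$, then $V$ is captured.*

Let $\mathcal V$ be the union of the captured basins at level $a$. At a point of continuity $y\in\mathcal V$, (2.2) gives $f(y)=\lim f_{\theta_k}(y)\ge c$. Hence
$$
f\ge c\ \text{ a.e. on }\mathcal V,\qquad f^+\ge c\ \text{ on }\mathcal V. \tag{3.3}
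$$
We shall prove that
$$
\mathsf P(x_k+\theta_k\xi\in\mathcal V)\to1. \tag{3.4}
$$

*Step 2: tubes.* Fix $0<\varepsilon<(a-c)/3$ and take $v$ from lemma 2.5(ii). Let $D$ be the interior of $\{v<a-2\varepsilon\}$ in $\mathbb R^n\times(0,\infty)$. This set is definable, and since $u$ is continuous,
$$
\{u<a-3\varepsilon\}\subset D\subset\{u<a-\varepsilon\}. \tag{3.5}
$$
By Hardt triviality, for small $\theta_0$ each of the finitely many components $T$ of $D\cap\{\theta<\theta_0\}$ has nonempty connected slices
$$
T_\theta=\{x:(x,\theta)\in T\},\qquad 0<\theta<\theta_0.
$$
The function $\ell_T(\theta)=\inf_{T_\theta}v(\cdot,\theta)$ is bounded and definable. After decreasing $\theta_0$, we have $|\ell_T(\theta)-\ell_T(0+)|\le\varepsilon$ for every $T$ and every $\theta<\theta_0$.

For large $k$, the point $(x_k,\theta_k)$ lies in one of these components. Fix a component $T$ for which $N_T=\{k:(x_k,\theta_k)\in T\}$ is infinite. For large $k\in N_T$, the connected set $T_{\theta_k}$ contains $x_k$, and on it $f_{\theta_k}<a-\varepsilon<a_k$. Therefore
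$$
T_{\theta_k}\subset U_k\qquad\text{for all large }k\in N_T. \tag{3.6}
$$
It follows that $\ell_T(\theta_k)\ge c_k-\varepsilon$, so $\ell_T(0+)\ge c-\varepsilon$. Hence
$$
u\ge c-3\varepsilon\quad\text{on all of }T. \tag{3.7}
$$

*Step 3: the diffusion stays in the tube.* For $k\in N_T$, start the process of lemma 3.2 at $(x_k,\theta_k)$. Let $t^*\le\infty$ be its exit time from the open set $T$, and put
$$
M=\lim_{t\to\infty}u(Z_{t\wedge t^*}).
$$
Optional stopping gives $\mathsf EM=u(x_k,\theta_k)$, and (3.7) gives $M\ge c-3\varepsilon$. By Markov's inequality,
$$
\mathsf P(M\ge a-3\varepsilon)\le\frac{u(x_k,\theta_k)-c+3\varepsilon}{a-c}. \tag{3.8}
$$

Consider the event on which $M<a-3\varepsilon$, $\theta_k\sup_t\Theta_t<\theta_0$, and $f$ is continuous at $y=x_k+\theta_k\xi$. Its probability is at least $1-3\varepsilon/(a-c)-o(1)$.

On this event $t^*=\infty$. Indeed, a finite exit point would lie below height $\theta_0$, hence outside $D$, and (3.5) would give $M\ge a-3\varepsilon$. Thus $Z_t$ stays in $T$ and converges to $(y,0)$, and $f(y)=M<a-3\varepsilon$ by (2.2).

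By (2.2) and (3.5), for some $r\in(0,\theta_0)$ the cylinder $\{|x-y|<r,\ 0<\theta<r\}$ is contained in $D$. It is connected and contains $Z_t$ for large $t$, so it is contained in $T$. By (3.6), $y\in U_j$ for all large $j\in N_T$. Since $f^+(y)<a$, step 1 shows that $y\in\mathcal V$.

There are finitely many components $T$, so the lower limit of the probability in (3.4) is at least $1-3\varepsilon/(a-c)$. The set $\mathcal V$ does not depend on $\varepsilon$, and (3.4) follows.

*Step 4: conclusion.* By (3.3) and (3.4),
$$
\mathsf E|f(x_k+\theta_k\xi)-c|\le f_{\theta_k}(x_k)-c+2\,\mathsf P(x_k+\theta_k\xi\notin\mathcal V)\to0 .
$$
The argument can be started from any subsequence, so (3.2) holds for the original sequence.

Fix $R$ with $\mathsf P(|\xi|\le R)>1/2$. By (3.2) and (3.4), there are points of continuity $y_k\in\mathcal V$ with $|y_k-x_k|\le R\theta_k$ and $f(y_k)\to c$. By lemma 2.5(iii), infinitely many of them lie in a single captured basin $V$. By (3.3), its floor is $c$. □

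Following [11], call $f$ *strongly lower semicontinuous* if it is lower semicontinuous and each $x$ is a limit of points of continuity along which $f$ tends to $f(x)$.

**3.4. Corollary.** *In theorem 3.3, suppose also that $f$ is strongly lower semicontinuous and that $x_k\to\bar x$. Then $\bar x$ is the limit of a minimizing sequence for $f$ on $V$. Either $\bar x$ is a local minimizer of $f$ with $f(\bar x)=c$, or $\bar x$ is a common boundary point of $V$ and of another basin at level $a$ with a lower floor.*

**Proof.** By strong lower semicontinuity, $f\ge c$ on any open set where this inequality holds at the points of continuity. In particular $f\ge c$ on $V$, so $(y_k)$ is a minimizing sequence.

If $f\ge c$ at all points of continuity near $\bar x$, then $f\ge c$ near $\bar x$, while $f(\bar x)\le\lim f(y_k)=c$. Otherwise there are points of continuity $z_j\to\bar x$ with $f(z_j)<c$. By lemma 2.5(iii), infinitely many of them lie in one basin at level $a$, and its floor is below $c$. □

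**3.5. Remark.** Neither tameness nor positive depth can be dropped.

For tameness, let $e_1$ be the first coordinate vector. Let $f=-1$ on the balls with centers $p_k=2^{-k}e_1$ and radii $\theta_k=4^{-k}$, and let $f=0$ elsewhere. Then $f_{\theta_k}(p_k+\theta_ky)\to-\mathsf P(|y+\xi|\le1)$ locally uniformly. The limit is negative somewhere and vanishes at infinity. Thus $f$ has a phantom for every kernel.

For depth, take the standard Gaussian kernel in the plane and
$$
f(x)=\operatorname{sign}\operatorname{Re}(x_1+ix_2)^3+\min(|x|^2,1).
$$
The average of the first term is odd and invariant under rotation by $2\pi/3$. Its value, gradient and Hessian therefore vanish at the origin. For small $\theta$, the origin is then a strict local minimizer of $f_\theta$, with value tending to $0$. The conclusion (3.2) fails there. □

## 4. Kernels without phantoms

**4.1. Theorem.** *Let $n\ge2$ and let $\psi$ be any probability density on $\mathbb R^n$. The following are equivalent.*

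(a) *No tame function has a phantom.*

(b) *No function $f(x)=\#\{j:\langle\omega_j,x\rangle>\beta_j\}$, given by a finite list of linear inequalities, has a phantom.*

(c) *No function $f=1-\mathbb 1_X$, with $X$ a finite union of closed polyhedra, has a phantom.*

(d) *$\psi$ is a Poisson kernel.*

Theorem 3.3 shows that (d) implies (a), and (a) contains (b) and (c). The converse implications occupy the rest of this section.

A *well* of a continuous function $h$ is a nonempty bounded open set $U$, with closure in the domain of $h$, such that
$$
\min_{\partial U}h>\min_{\overline U}h .
$$
Wells survive small uniform perturbations on $\overline U$ and homeomorphic changes of variables.

For a two-dimensional subspace $\Pi\subset\mathbb R^n$, let $\mathcal H_\Pi$ be the linear span of the functions
$$
h_\omega(y)=\mathsf P(\langle\omega,y+\xi\rangle>0),\qquad y\in\Pi,\quad\omega\in\Pi\setminus\{0\}.
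$$
We say that $\psi$ *satisfies the minimum principle* if no function in any of the spaces $\mathcal H_\Pi$ has a well. This property is unchanged when $\psi$ is translated.

**4.2. Proposition.** *If $\psi$ violates the minimum principle, then* (b) *and* (c) *fail. In both cases the phantom can be chosen to consist of basins with volumes tending to zero. In case* (c)*, its limiting floor can be placed in any prescribed nonempty open interval $I\subset(0,1)$.*

**Proof.** Let $F=\sum_jw_jh_{\omega_j}\in\mathcal H_\Pi$ have a well $U$. Choose orthonormal coordinates $x=(x',x'')$ with $x'\in\Pi$, and split $\xi=(\xi',\xi'')$ accordingly.

Perturb the weights to rational numbers, multiply by a common denominator, and use $h_{-\omega}=1-h_\omega$. In this way we may assume that the $w_j$ are positive integers. Then
$$
F(y)=\mathsf E f_0(y+\xi'),\qquad f_0(x')=\sum_jw_j\mathbb 1\{\langle\omega_j,x'\rangle>0\}.
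$$
Put $c=\min_{\overline U}F$ and $c+\delta=\min_{\partial U}F$. For an integer $K\ge\delta$, the function
$$
f(x)=f_0(x')+K\,\#\{i\ge3:|x_i|>1\}
$$
has the form in (b), and
$$
f_\theta(x)=F(x'/\theta)+K\sum_{i\ge3}\mathsf P(|x_i+\theta\xi_i|>1).
$$
Let $Q_\theta=\theta U\times(-2,2)^{n-2}$. The minimum of $f_\theta$ on $\overline{Q_\theta}$ tends to $c$, and its minimum on $\partial Q_\theta$ is at least $c+\delta-o(1)$. For small $\theta$, the set $Q_\theta$ thus contains a basin at level $c+\delta/2$ with floor $c+o(1)$. The volume of $Q_\theta$ tends to zero, so no subsequence of these basins captures a nonempty open set.

For (c), apply an increasing affine map to $f_0$, and hence to $F$, so that the finitely many values of $f_0$ lie in $I$. The function $f_0$ is constant on each of finitely many sectors. Divide each sector into $N$ equal sectors. In each of these select an open subsector whose share of the angle is the value of $f_0$ there. Let $X_0$ be the complement of the selected subsectors. For large $N$ it is a finite union of closed convex cones.

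As $N\to\infty$, $1-\mathbb 1_{X_0}$ converges weak* to $f_0$ in $L^\infty(\Pi)$. Hence
$$
F_N(y)=\mathsf P(y+\xi'\notin X_0)
$$
converges pointwise to $F$. The $F_N$ are equicontinuous because $\xi'$ has a density, so the convergence is uniform on $\overline U$. Fix $N$ so large that $U$ is a well of $F_N$ and $F_N(\overline U)\subset I$.

Take $X=X_0\times[-1,1]^{n-2}$ and $f=1-\mathbb 1_X$. Then $f_\theta(x)$ lies between the maximum and the sum of
$$
F_N(x'/\theta)\qquad\text{and}\qquad\mathsf P\big(x''+\theta\xi''\notin[-1,1]^{n-2}\big).
$$
The second quantity tends to $0$ at $x''=0$, and it tends to $1$ uniformly on the boundary of $(-2,2)^{n-2}$. The argument with $Q_\theta$ applies again. □

It remains to show that the minimum principle forces $\psi$ to be a Poisson kernel. We first turn the absence of wells into a differential equation.

**4.3. Lemma.** *Let $\mathcal H$ be a linear space of $C^2$ functions on $\mathbb R^2$, none of which has a well. For each $y$ there are a nonzero positive semidefinite matrix $A$ and a vector $d$ such that*
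$$
\operatorname{tr}\big(A\nabla^2h(y)\big)+\langle d,\nabla h(y)\rangle=0\qquad\text{for all }h\in\mathcal H.
$$

**Proof.** A nondegenerate local minimum produces a well. The subspace
$$
\{\nabla^2h(y):h\in\mathcal H,\ \nabla h(y)=0\}
$$
therefore misses the open cone of positive definite matrices. By separation, it is orthogonal to a nonzero positive semidefinite matrix $A$. The functional $h\mapsto\operatorname{tr}(A\nabla^2h(y))$ vanishes on the kernel of $h\mapsto\nabla h(y)$, so it factors through this map. □

The next lemma shows that the one-dimensional marginals satisfy Pearson's equation. The connection between this equation and diffusions is classical; see Wong [23].

**4.4. Lemma.** *Suppose that $\psi$ satisfies the minimum principle. For every $\omega\ne0$, the variable $\langle\omega,\xi\rangle$ has a $C^\infty$ density $p_\omega$ satisfying*
$$
q_\omega(t)\,p_\omega'(t)=(\mu(\omega)-t)\,p_\omega(t), \tag{4.1}
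$$
*where*
$$
q_\omega(t)=q_2(\omega)t^2+q_1(\omega)t+q_0(\omega)\ge0,\qquad 0\le q_2(\omega)<1.
$$
*The set $\{p_\omega>0\}$ is the line or an open half-line. It contains $\mu(\omega)$, and $q_\omega$ is positive on it.*

Thus $\mu(\omega)$ is the unique mode of $p_\omega$, and $q_\omega$ is determined by $p_\omega$.

**Proof.** By scaling we may assume $|\omega|=1$. Choose a plane $\Pi\ni\omega$ and orthonormal coordinates in it such that $\xi_1=\langle\omega,\xi\rangle$. For bounded $G$ put
$$
u_G(s,\tau)=\mathsf E\,G(s+e^\tau\xi_1).
$$

We claim that $u_G$ has no well when $G\in C_c^\infty(\mathbb R)$. Otherwise, by uniform approximation, it has one for a step function $G=\sum_jw_j\mathbb 1_{(t_j,\infty)}$. The functions $F_L=\sum_jw_jh_{(1,-t_j/L)}$ belong to $\mathcal H_\Pi$, and as $L\to\infty$,
$$
F_L(y_1,Ly_2)=\sum_jw_j\,\mathsf P\big(\xi_1-t_j\xi_2/L>t_jy_2-y_1\big)\ \longrightarrow\ \sum_jw_j\,\mathsf P(\xi_1>t_jy_2-y_1).
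$$
The convergence is uniform, because $\xi_1$ has a continuous distribution function. For $y_2>0$ the limit equals $u_G(y_1/y_2,-\log y_2)$. Hence $F_L$ has a well for large $L$, a contradiction.

For $G\in C_c^\infty$ the functions $u_G$ are smooth. At the origin, with $G'$ and $G''$ evaluated at $\xi_1$,
$$
\partial_su_G=\mathsf EG',\qquad \partial_\tau u_G=\mathsf E\,\xi_1G',
$$
$$
\partial_s^2u_G=\mathsf EG'',\qquad\partial_s\partial_\tau u_G=\mathsf E\,\xi_1G'',\qquad\partial_\tau^2u_G=\mathsf E(\xi_1^2G''+\xi_1G').
$$
Lemma 4.3 therefore gives a nonzero polynomial $q\ge0$ of degree at most two and an affine function $l$ such that
$$
\mathsf E\big[q(\xi_1)G''(\xi_1)+l(\xi_1)G'(\xi_1)\big]=0\qquad\text{for all }G\in C_c^\infty .
$$

If $p$ is the density of $\xi_1$, this says that the distribution $(qp)'-lp$ is a constant $C$. Test it against $R^{-1}\phi(t/R)$, where $\phi\in C_c^\infty$ has integral one:
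$$
C=-\mathsf E\big[R^{-2}q(\xi_1)\phi'(\xi_1/R)+R^{-1}l(\xi_1)\phi(\xi_1/R)\big].
$$
The integrand is bounded uniformly in $R\ge1$ and tends to zero as $R\to\infty$. So $C=0$.

On each interval where $q>0$, the density is consequently smooth and solves $qp'=-\lambda p$, with $\lambda=q'-l$. It is either positive throughout that interval or identically zero there. Let $\lambda_1$ be the slope of $\lambda$.

If $q$ is constant, integrability forces $\lambda_1>0$, and $p$ is Gaussian. Otherwise $q$ has degree two, with leading coefficient $\kappa>0$. At an infinite end of an interval where it is positive, $p$ is of order $|t|^{-\lambda_1/\kappa}$. Hence $\lambda_1>\kappa$. If $q$ has no real zero, then $p>0$ everywhere.

If $q=\kappa(t-t_0)^2$, then on the two sides of $t_0$,
$$
p(t)=C_\pm|t-t_0|^{-\lambda_1/\kappa}\exp\frac{\lambda(t_0)}{\kappa(t-t_0)}.
$$
Since $\lambda_1/\kappa>1$, integrability at $t_0$ requires $\lambda(t_0)\neq0$. It also requires $p$ to vanish except on the side where $\lambda(t_0)(t-t_0)<0$. That side contains the zero of $\lambda$, and $p$ is smooth across $t_0$.

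In every case, division by $\lambda_1$ gives (4.1). □

Lemma 4.4 does not yet determine $\psi$. For instance, all marginals of a product of Cauchy densities are Cauchy. We use the minimum principle again to relate different directions.

**4.5. Lemma.** *Suppose that $\psi$ satisfies the minimum principle. There are $\alpha\in[0,1)$, vectors $m,e\in\mathbb R^n$ and a positive semidefinite quadratic form $\Gamma$ such that, for every $\omega\neq0$, the density $p$ of $\langle\omega,\xi-m\rangle$ is smooth and satisfies*
$$
\big(\alpha t^2+\Gamma(\omega)\big)\,p'(t)=\big(\langle\omega,e\rangle-t\big)\,p(t). \tag{4.2}
$$

**Proof.** Fix a plane $\Pi$. By lemma 4.4 the functions $h_\omega$ are smooth. For $x\in\Pi$, apply lemma 4.3 to $\mathcal H_\Pi$ at $y=-x$. This gives a nonzero positive semidefinite quadratic form $A_x$ on $\Pi$ and a vector $d_x\in\Pi$ such that
$$
A_x(\omega)\,p_\omega'(\langle\omega,x\rangle)=\langle d_x,\omega\rangle\,p_\omega(\langle\omega,x\rangle)\qquad\text{for all }\omega\in\Pi\setminus\{0\}. \tag{4.3}
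$$

*Step 1: the mode is linear in $\omega$.* Take a basis $\omega_1,\omega_2$ of $\Pi$, and let $x^*\in\Pi$ solve $\langle\omega_i,x^*\rangle=\mu(\omega_i)$ for $i=1,2$. Using these two directions in (4.3) gives $d_{x^*}=0$. Hence $p_\omega'(\langle\omega,x^*\rangle)=0$ for all $\omega$ outside the null space of $A_{x^*}$, which is at most a line.

By lemma 4.4, all but at most two points of the unit circle of $\Pi$ therefore belong to one of the disjoint sets
$$
E_1=\{\omega:\mu(\omega)=\langle\omega,x^*\rangle\},\qquad E_2=\{\omega:p_\omega(\langle\omega,x^*\rangle)=0\}.
$$
Let $\Phi_\omega$ be the distribution function of $\langle\omega,\xi-x^*\rangle$. Each value $\Phi_\omega(t)$ is continuous in $\omega$. We have $\omega\in E_1$ exactly when $\Phi_\omega$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$. We have $\omega\in E_2$ exactly when $\Phi_\omega(0)\in\{0,1\}$.

Both sets are thus closed, so they cover the circle. The circle is connected and $E_1\neq\emptyset$, so $E_1$ is the whole circle. With $\mu(0)=0$, the function $\mu$ is linear on every plane, and hence on $\mathbb R^n$. Translating $\psi$, we may assume $\mu\equiv0$.

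*Step 2: the coefficients of $q_\omega$ are polynomial in $\omega$.* Let $\Omega\subset\Pi$ be the interior of the convex hull of the support of the projection of $\xi$. It is nonempty. For $x\in\Omega$ and $\omega\in\Pi\setminus\{0\}$, the variable $\langle\omega,\xi\rangle$ has positive mass on both sides of $\langle\omega,x\rangle$. Hence $p_\omega$ and $q_\omega$ are positive at that point. Combining (4.1) and (4.3) gives
$$
-A_x(\omega)\,\langle\omega,x\rangle=\langle d_x,\omega\rangle\,q_\omega(\langle\omega,x\rangle).
$$
For $x\ne0$, taking $\omega\perp x$ shows that $d_x=-\kappa_xx$. Here $\kappa_x\ne0$, because $A_x\ne0$. Therefore
$$
q_\omega(\langle\omega,x\rangle)=A_x(\omega)/\kappa_x\qquad\text{whenever }x\in\Omega\text{ and }\langle\omega,x\rangle\ne0. \tag{4.4}
$$

Fix a finite set $\Lambda\subset\Pi\setminus\{0\}$. The map
$$
x\mapsto\big(q_\omega(\langle\omega,x\rangle)\big)_{\omega\in\Lambda}
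$$
is polynomial. By (4.4), on a nonempty open set it takes values in the space of restrictions to $\Lambda$ of quadratic forms. The same then holds for every $x\in\Pi$, and for each homogeneous part of the map.

A quadratic form on a plane is determined by its values at three pairwise independent vectors. Since $\Lambda$ was arbitrary, for each $x\in\Pi$ the three functions
$$
q_0(\omega),\qquad q_1(\omega)\langle\omega,x\rangle,\qquad q_2(\omega)\langle\omega,x\rangle^2
$$
are quadratic forms in $\omega\in\Pi\setminus\{0\}$.

Write $\omega=(r,s)$ in orthonormal coordinates. The forms $Q_1=q_1r$ and $Q_2=q_1s$ satisfy $sQ_1=rQ_2$. By divisibility, $q_1$ is linear. Likewise, the forms $R_1=q_2r^2$ and $R_2=q_2s^2$ satisfy $s^2R_1=r^2R_2$, so $q_2$ is constant.

This holds on every plane. Thus, on $\mathbb R^n\setminus\{0\}$, $q_2$ is a constant $\alpha\in[0,1)$ and $q_1$ is linear. With $q_0(0)=0$, the function $q_0$ satisfies the parallelogram identity. Its polarization is therefore biadditive, and it is homogeneous because it is bilinear on each plane. So $q_0$ is a quadratic form.

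Finally, $q_\omega\ge0$ allows us to write
$$
q_\omega(t)=\alpha\,(t-\langle\omega,m\rangle)^2+\Gamma(\omega)
$$
with $\Gamma$ positive semidefinite. If $\alpha=0$, nonnegativity forces $q_1=0$, and we take $m=0$. Translation by $m$ gives (4.2) with $e=-m$. Undoing the translation of step 1 changes only $m$. □

**4.6. Lemma.** *A kernel satisfying the conclusion of lemma 4.5 is a Poisson kernel, with the same $m$ and with*
$$
\sigma^2=\frac{2\alpha}{1-\alpha},\qquad b=\frac{e}{1-\alpha},\qquad |S^{\mathsf T}\omega|^2=\frac{2\Gamma(\omega)}{1-\alpha}.
$$

**Proof.** Fix $\omega\neq0$ and put $\eta=\langle\omega,\xi-m\rangle$. Integration by parts in (4.2) gives, for $G\in C_c^\infty$,
$$
\mathsf E\Big[\big(\alpha\eta^2+\Gamma(\omega)\big)G''(\eta)+\big((2\alpha-1)\eta+\langle\omega,e\rangle\big)G'(\eta)\Big]=0.
$$
Apply this to $t\mapsto G(s+e^\tau t)$ and divide by $1-\alpha$. The function $w(s,\tau)=\mathsf EG(s+e^\tau\eta)$ then satisfies
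$$
\frac{\sigma^2}2\,w_{\tau\tau}-w_\tau+\frac12|S^{\mathsf T}\omega|^2e^{2\tau}w_{ss}+\langle\omega,b\rangle e^\tau w_s=0.
$$
The operator on the left is the generator of $(\langle\omega,J_t\rangle,\log\Theta_t)$. By Itô's formula, $w(\langle\omega,J_t\rangle,\log\Theta_t)$ is a bounded martingale. It starts at $\mathsf EG(\eta)$ and converges to $G(\langle\omega,J_\infty\rangle)$.

Thus $\langle\omega,\xi-m\rangle$ and $\langle\omega,J_\infty\rangle$ have the same law for every $\omega$. By the Cramér–Wold theorem, $\xi$ has the law of $m+J_\infty$. □

**Proof of theorem 4.1.** If (b) or (c) holds, proposition 4.2 shows that $\psi$ satisfies the minimum principle. Lemmas 4.5 and 4.6 then give (d). The other implications were noted after the statement. □

**4.7. Corollary.** *Let $n\ge2$.*

(i) *A kernel with finite moments of all orders creates no phantom for any tame function if and only if it is Gaussian. In particular, every kernel with bounded support creates phantoms.*

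(ii) *An even kernel creates no phantom for any tame function if and only if it is proportional to*
$$
\exp\big(-\tfrac12\langle z,\Sigma^{-1}z\rangle\big)\qquad\text{or}\qquad\big(1+\langle z,\Sigma^{-1}z\rangle\big)^{-(n+\nu)/2},
$$
*with $\Sigma$ positive definite and $\nu>0$.*

**Proof.** A kernel without phantoms satisfies the minimum principle, so lemmas 4.4 and 4.5 apply. If $\alpha=0$, all its marginals are Gaussian. If $\alpha>0$, each marginal has a tail of order $|t|^{-1/\alpha}$. Since Gaussian kernels are Poisson kernels, this proves (i).

If the kernel is even, then $\mu=0$ and each $q_\omega$ is even. Hence $q_\omega(t)=\alpha t^2+\Gamma(\omega)$ with $\Gamma$ positive definite. For $\alpha>0$ this gives
$$
p_\omega(t)\propto\big(\alpha t^2+\Gamma(\omega)\big)^{-1/(2\alpha)}.
$$
These are the marginals of the second density in (ii), with $\nu=1/\alpha-1$ and $\langle\omega,\Sigma\omega\rangle=\Gamma(\omega)/\alpha$.

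Conversely, the marginals of both densities satisfy (4.2) with $m=e=0$. By lemma 4.6 both are Poisson kernels, with $m=b=0$ and $S$ invertible. □

## 5. Numerical procedures

Call $x$ a *$\delta$-stable minimizer* of a continuous function $g$ if no path from $x$ along which $g<g(x)+\delta$ reaches a value below $g(x)$. Equivalently, $x$ minimizes $g$ on its basin at level $g(x)+\delta$. This is the notion of depth used in simulated annealing; see Hajek [14].

**5.1. Method.** Fix $\delta>0$, let $\theta_k\to0$, and find for each $k$ a $\delta$-stable minimizer $x_k$ of $f_{\theta_k}$.

Suppose that $f$ is tame and that $\psi$ is a Poisson kernel. Let $(\bar x,c)$ be a cluster point of $(x_k,f_{\theta_k}(x_k))$. By theorem 3.3, $f$ has a basin with floor $c$ and depth $\delta$, and $\bar x$ is the limit of a sequence in that basin along which $f\to c$. For $n\geq2$ and any other kernel this fails. Proposition 4.2 gives a function with values $0$ and $1$ for which, when $\delta$ is small, $c$ can lie strictly between them. □

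Phantoms also trap the stochastic quasi-gradient procedure of [11, method 5.4].

**5.2. Method.** Given deterministic $\rho_k,\theta_k>0$, set $x_{k+1}=x_k-\rho_k\lambda_k$, where
$$
\mathsf E[\lambda_k\mid\mathcal F_k]=\nabla f_{\theta_k}(x_k),\qquad\mathsf E[|\lambda_k|^2\mid\mathcal F_k]\le C/\theta_k^2,
$$
and $\mathcal F_k$ is the history up to $x_k$. Assume that
$$
\theta_k\to0,\qquad\sum_k(\rho_k/\theta_k^2)^2<\infty,\qquad\frac{\theta_k-\theta_{k+1}}{\theta_k\rho_k}\to0. \tag{5.1}
$$
For bounded $f$, this includes the method of Gupal and Norkin under the step conditions of their convergence theorem; see [13] and [11, theorem 5.5]. Their kernel is the convolution of two Steklov kernels. □

**5.3. Theorem.** *Let $n=2$ and $0<\varepsilon<1$. Suppose that $\psi$ is not a Poisson kernel, that $\nabla\psi\in L^1$, and that the second derivatives of $\psi$ are finite measures, as is the case for the kernel of Gupal and Norkin. There are a finite union $X$ of closed convex cones and a nonempty open set $U_0$ with the following property.*

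*Let $f=\varphi+\gamma(1-\mathbb 1_X)$, where $\gamma>0$ and $\varphi$ is bounded, measurable and continuous at the origin. Start method 5.2 at a sufficiently large index $k_0$ from a point of $\theta_{k_0}U_0$. Then, with probability at least $1-\varepsilon$, the iterates converge to the origin and*
$$
\int\mathbb 1_X(x_k+\theta_kz)\,\psi(z)\,dz<\varepsilon\qquad\text{for all }k\ge k_0 .
$$

**Proof.** The proof of proposition 4.2, with $I=(1-\varepsilon,1)$, provides $X$ such that $F(y)=\mathsf P(y+\xi\notin X)$ has a well $U$ on which $F>1-\varepsilon$. It suffices to keep $y_k=x_k/\theta_k$ in $U$. We use a standard trapping argument from stochastic approximation; compare Benaïm [5].

The assumptions on $\psi$ make $F$ of class $C^{1,1}$. By Bates' version of Sard's theorem [4], the critical values of a $C^{1,1}$ function on the plane form a null set. Those attained on $\overline U$ also form a compact set. We can therefore choose
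$$
\min_{\overline U}F<a_1<a_2<\min_{\partial U}F
$$
so that $|\nabla F|$ is bounded away from zero on $U\cap\{a_1\le F\le a_2\}$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ below $a_1$ and $\chi=1$ above $a_2$. Define $h=\chi\circ F$ on $U$ and $h=1$ elsewhere. Then $h$ is of class $C^{1,1}$ and vanishes on $U_0:=U\cap\{F<a_1\}$.

Put $F_k(y)=f_{\theta_k}(\theta_ky)$. Uniformly on $U$,
$$
\nabla F_k(y)-\gamma\nabla F(y)=-\int\big[\varphi(\theta_k(y+z))-\varphi(0)\big]\nabla\psi(z)\,dz\ \to\ 0.
$$
Let $s_k=\rho_k/\theta_k^2$ and $\eta_k=\theta_k/\theta_{k+1}-1$. By (5.1), $\eta_k=o(s_k)$. The recursion becomes
$$
y_{k+1}=(1+\eta_k)(y_k-s_k\theta_k\lambda_k).
$$
When $y_k\in U$, the increment has conditional mean $-s_k(\gamma\nabla F(y_k)+o(1))$ and conditional second moment $O(s_k^2)$, both uniformly.

Where $\nabla h\ne0$, it is a positive multiple of $\nabla F$, and $|\nabla F|$ is bounded below. Thus, for large $k$ and $y_k\in U$,
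$$
\mathsf E[h(y_{k+1})\mid\mathcal F_k]\le h(y_k)+C's_k^2 .
$$
Stop the process at its first exit from $U$, where $h=1$. Since $h(y_{k_0})=0$, the probability of exit is at most $C'\sum_{k\ge k_0}s_k^2$. This is less than $\varepsilon$ for large $k_0$. □

**5.4. Example.** Take $\varphi(x)=-\min(|x|,1)$ in theorem 5.3. The origin is then the unique *maximizer* of $\varphi$ on the feasible set $X$, and the theorem applies for every penalty $\gamma>0$.

With a Poisson kernel, no sequence produced by method 5.1 for this $f$ can converge to the origin. Indeed, $f^+$ is nonincreasing along rays leaving the origin. A basin containing a point $y$ with $0<|y|<1$ therefore also contains $y/|y|$, where $f^+$ is lower by $1-|y|$. Its floor cannot be approached at the origin. □

With a smooth objective having nonzero gradient, the Gaussian and Student kernels exclude even shallow minima in the region occupied by these phantoms.

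**5.5. Proposition.** *Let $\psi$ be one of the kernels in corollary 4.7*(ii)*. Let $f=f_0+\varphi$, where $f_0$ is bounded, measurable and positively homogeneous of degree zero. Suppose that $\varphi$ is $C^1$, that $\varphi$ and $\nabla\varphi$ are bounded, and that $\nabla\varphi(0)\ne0$. For every $R>0$ and all sufficiently small $\theta$, the function $f_\theta$ has no local minimizer with $|x|\le R\theta$.*

**Proof.** The average of $f_0$ is $F(x/\theta)$, where $F(y)=\mathsf Ef_0(y+\xi)$ is smooth. Here $m=b=0$ and $S$ is invertible. Lemma 3.2 and Itô's formula give
$$
\operatorname{tr}\big((SS^{\mathsf T}+\sigma^2yy^{\mathsf T})\nabla^2F\big)+(2+\sigma^2)\langle y,\nabla F\rangle=0. \tag{5.2}
$$
This equation is elliptic with analytic coefficients, so $F$ is analytic.

Uniformly for $|y|\le R$, the function $y\mapsto\mathsf E\varphi(\theta(y+\xi))$ has gradient $\theta(\nabla\varphi(0)+o(1))$. Its Hessian is $o(\theta)$, because $\nabla\psi\in L^1$.

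Suppose that $\theta_ky_k$ are local minimizers of $f_{\theta_k}$, with $\theta_k\to0$ and $|y_k|\le R$. Then
$$
\nabla F(y_k)=-\theta_k(\nabla\varphi(0)+o(1)),\qquad\nabla^2F(y_k)\succeq-o(\theta_k)I.
$$
Together with (5.2), this gives $\|\nabla^2F(y_k)\|=O(\theta_k)$. The analytic function $H=|\nabla F|^2$ thus satisfies
$$
0<H(y_k)\to0,\qquad|\nabla H(y_k)|=O(H(y_k)).
$$
Near a cluster point of $(y_k)$, the Łojasiewicz inequality [19] gives $|\nabla H|\ge\kappa H^\beta$ for some $\kappa>0$ and $\beta<1$. This is a contradiction. □
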